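# How Many States Does It Take to Hide Decisive Evidence?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem on length generalization gives $3d$-state predictors for which teaching, adaptive querying, and passive sampling cost $1:d:\Theta(2^d\log(1/\delta))$. We determine the optimal number of states for this separation. When all strings up to a training length are admissible and deployment inputs are uniform, it is $(1+o(1))\,d/\log_2\lambda<0.554\,d$. Here $\lambda\in(3.5,4)$ is the growth rate of an explicit set of word pairs. The largest finite passive cost of an $n$-state class on such a channel is $\lambda^{n+o(n)}\log(1/\delta)$. Hence neither the $2^n$ lower bound from combination locks nor the $4^n$ upper bound from Moore's length theorem is tight. The construction passes through the same states twice. The matching upper bound shows that no pair of automata does exponentially better. If the channel and input format may also be designed, the optimum falls to $(1+o(1))\,d/\log_2 d$.

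## 1 Introduction

An automaton can hide a behavior behind a password. A combination lock spends one state per password bit, so $n$ states make a passive sampler wait for about $2^n$ examples. Yet two $n$-state machines can agree on all strings up to length nearly $2n$. This leaves room for a state to guard two bits: one on the way to a faulty transition, and one on the way from that transition to a visible output.

Anonymous (2026, Theorem 3.2) uses a password family to compare three ways of acquiring evidence. The family has $3d$ states. Whenever the deployment protocol separates its members, a teacher needs one example, an adaptive learner needs $d$ queries, and the best target-independent sampler needs $\Theta(2^d\log(1/\delta))$ examples. With $n$ states, this passive cost is of order $2^{n/3}\approx1.26^n$. We ask for the largest separation that $n$ states allow, and determine its exponential rate.

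Our contributions are:

- **A state-optimal separation.** The same three costs are attained with $(1+o(1))\,d/\log_2\lambda$ states. The alphabet is binary, every short string is admissible, deployment inputs are uniform, and the dependence on the horizon has the same limiting form as in the earlier theorem.
- **A matching universal bound.** A single set of $\lambda^{n+o(n)}$ strings contains a shortest separating string for every pair of inequivalent $n$-state machines. This bounds the passive cost of every class under every protocol.
- **The optimum for designed channels.** With formatted inputs, $(1+o(1))\,d/\log_2d$ states are necessary and sufficient.

## 2 Related Work

The cost measures and the theorem we improve are from Anonymous (2026), which builds on teaching dimension (Goldman & Kearns, 1995). Combination locks give a passive lower bound of order $2^n$, although they are also hard for adaptive learners (Moore, 1956; Angluin, 1981). Moore's bound of $2n-2$ on separating length, used for length generalization by Chen et al. (2025), gives the upper bound $4^{n+o(n)}$. We know of no earlier improvement to either base. Henry et al. (2026) study the related tradeoff between training length and sample size for fixed-precision Transformers under prescribed sampling laws.

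Several ingredients have precedents. Traversing a path in both directions is the idea behind Hyde's bound on nondeterministic automatic complexity (Hyde & Kjos-Hanssen, 2015). Determinism restricts which strings can be read this way, and $\lambda$ measures that restriction. Splitting a test into an access word and a separating word is standard in conformance testing (Vasilevskii, 1973; Chow, 1978). Our upper bound analyzes the state-merging process of Hopcroft & Karp (1971). The fact that $n$ states can store $(1+o(1))n\log_2n$ addressable bits underlies the VC-dimension theorem of Ishigami & Tani (1993).

## 3 Theory: The State Cost of a Separation

A *predictor* is a complete deterministic Moore machine with binary inputs and outputs. It labels a word by the output of its final state. A *channel* is a set of words whose labels may be observed. The *complete channel* of length $L$ is $\mathcal X_L=\bigcup_{j=1}^L\{0,1\}^j$. A *protocol* is a nonempty set $\mathcal T$ of horizons with input laws $\mathcal D_\ell$. It defines

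$$\operatorname{dist}_{\mathcal T}(F,G)=\sup_{\ell\in\mathcal T}\Pr_{x\sim\mathcal D_\ell}[F(x)\ne G(x)].$$

Fix a class $\mathcal H$ and a channel. Labeled words *certify* a target if every consistent member of $\mathcal H$ is within distance $\epsilon$ of it. Following Anonymous (2026), we use three costs.

- $\mathrm{LGID}$ is the size of a smallest certificate, maximized over targets.
- $\mathrm{AQ}$ is the least worst-case number of adaptive queries after which the consistent members have diameter at most $\epsilon$.
- $\mathrm{EAC}$ is the least $m$ for which some distribution on the channel, chosen before the target, certifies each target with probability at least $1-\delta$ from $m$ independent samples.

Throughout, $\epsilon\ge0$ and $0<\delta\le1/2$. Words are ordered by length and then lexicographically, and "least" refers to this order.

### 3.1 The folding constant

**Which two words can share their states?** Write $\varnothing$ for the empty word and $\bar a=1-a$. There are two kinds of *pieces*, where $a$ is a letter and $z$ is any word:

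$$\text{private: }(a,\varnothing)\text{ or }(\varnothing,a),\ \text{of cost }1;\qquad\text{shared: }(za,\,z\bar a),\ \text{of cost }|z|+1.$$

A *fold* is a sequence of pieces $(x_1,y_1),\dots,(x_j,y_j)$. Its cost is the sum of their costs, and it *spells* the pair $(x_1\cdots x_j,\ y_j\cdots y_1)$. Let $N(n)$ be the number of distinct pairs spelled by folds of cost at most $n$.

**Proposition 3.1 (Folding constant).** *The limit $\lambda=\lim_nN(n)^{1/n}$ exists and satisfies $3.5<\lambda<4$. Moreover, $\log\lambda=n^{-1}\log N(n)+O(n^{-1}\log n)$ with an effective constant.*

The last statement makes $\lambda$ computable to any precision. Appendix A gives the proof.

### 3.2 Complete channels

**How expensive can passive acquisition be?** Let $U_n$ be the set of words that occur as the least word on which two predictors with at most $n$ states disagree.

**Theorem 3.2 (Universal bound).** *We have $|U_n|\le\lambda^{n+o(n)}$. Consequently, for every class of predictors with at most $n$ states, every complete channel, every protocol, and every $\epsilon$, either $\mathrm{EAC}=\infty$ or*

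$$\mathrm{EAC}\le\lambda^{n+o(n)}\log(1/\delta).$$

*The $o(n)$ term depends only on $n$.*

Appendix B proves this by showing that a least separating word can be encoded as cheaply as a fold of cost $n+o(n)$.

**Can the worst case be easy to teach and to query?** For a scale $\Lambda>0$, put

$$D_{\mathcal T}=\sup_{\ell\in\mathcal T}2\big(e^{-\ell/\Lambda}-e^{-2\ell/\Lambda}\big).$$

With $\Lambda=d2^d$, this is the limiting distance profile of the $3d$-state family.

**Theorem 3.3 (State-optimal separation).** *There is a sequence $\eta_d\to0$ with the following property. For every sufficiently large $d$, there are a length $L$, a scale $\Lambda$ tending to infinity with $d$, and a class of $2^d$ predictors with at most*

$$(1+o(1))\,\frac d{\log_2\lambda}$$

*states each. For every protocol $\mathcal T$ with uniform input laws, all distinct members $F,G$ satisfy $|\operatorname{dist}_{\mathcal T}(F,G)-D_{\mathcal T}|\le\eta_d$. On the channel $\mathcal X_L$,*

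$$(\mathrm{LGID},\mathrm{AQ},\mathrm{EAC})=\begin{cases}(0,0,0),&D_{\mathcal T}\le\epsilon-\eta_d,\\ \big(1,\ d,\ \Theta(2^d\log(1/\delta))\big),&D_{\mathcal T}>\epsilon+\eta_d.\end{cases}$$

A small lookup table reveals all but the last bit of the secret. The last bit is visible only on words that climb a folded lock and descend through it again. An adaptive learner reads the table and then constructs such a word. A passive sampler must cover every lock in advance. The proof is in Appendix C.

For fixed $\epsilon\in(0,1/2)$ and large $d$, the demand at a single horizon $\ell$ is zero when $\ell/\Lambda$ is small, nontrivial near $\ell=\Lambda\ln2$, and zero again when $\ell/\Lambda$ is large. Under the protocols $\{1,\dots,\ell\}$, the nontrivial demand persists. The horizon phenomenon of the earlier theorem therefore survives at the optimal size.

**Corollary 3.4 (Sharp exponent).** *On complete channels, the largest finite passive cost of a class of $n$-state predictors is $\lambda^{n+o(n)}\log(1/\delta)$. The fewest states that support the costs $1:d:\Theta(2^d\log(1/\delta))$ is $(1+o(1))\,d/\log_2\lambda$.*

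Both statements combine Theorems 3.2 and 3.3.

### 3.3 Designed channels

**What changes when inputs have a format?** The linear state cost depends on admitting every short string. It can be reduced if each part of a block carries its own address.

**Theorem 3.5 (Optimal separation with formatted inputs).** *For large $d$, there are a fixed-length binary encoding $E$ of $\{0,1\}^d$ and a class of $2^d$ predictors with $(1+o(1))\,d/\log_2d$ states such that the following holds. Admit the nonempty prefixes of codewords, and at horizon $k$ deploy on $k$ independent uniform codewords. Then distinct members disagree with probability exactly*

$$D_{d,k}=2\big[(1-2^{-d})^k-(1-2^{1-d})^k\big].$$

*The costs are $(0,0,0)$ if $\sup_{k\in\mathcal T}D_{d,k}\le\epsilon$, and $(1,d,\Theta(2^d\log(1/\delta)))$ otherwise. Conversely, the latter costs require $(1-o(1))\,d/\log_2d$ states for every channel and protocol.*

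Appendix D gives the proof.

## 4 Discussion

| Setting | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Complete channel, any class | $2^{n}$ | $4^{n}$ | $\lambda^{n}$ |
| Complete channel, costs $1:d:2^d$ | $2^{n/3}$ | $4^{n}$ | $\lambda^{n}$ |
| Any channel, costs $1:d:2^d$ | $2^{n/3}$ | $n^{n}$ (counting) | $n^{n}$ |

Table 1: Largest finite passive cost with $n$ states and fixed confidence, up to a factor $1+o(1)$ in the exponent.

The results have three limitations. We characterize $\lambda$ as a growth rate but have no closed form for it. In Theorem 3.3 the pairwise distances agree only up to $o(1)$, so the dichotomy omits a vanishing band of tolerances. Finally, that theorem uses a specific training length $L<1.11d$, and we do not determine the worst case when training strings may be arbitrarily long.

## 5 Conclusion

On a complete channel, each state can multiply the cost of passive identification by $\lambda$, and asymptotically by no more. This worst case is attained by a class in which one example teaches each target and every adaptive query yields a full bit.

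## A Folds

Auxiliary notation is local to each appendix. We write $xz$ for the state reached from state $x$ on the word $z$. The word order is preserved by concatenation on either side.

### A.1 Proof of Proposition 3.1

**Existence.** Let $N^*(n)$ be the largest number of pairs counted by $N(n)$ that have the same two lengths. Concatenating folds gives $N^*(n+n')\ge N^*(n)N^*(n')$. Also $N^*(n)\le N(n)\le(n+1)^2N^*(n)$ and $N^*(n)\le4^n$. Fekete's lemma gives the limit and

$$N(n)\le(n+1)^2\lambda^n.\tag{1}$$

**Rate of convergence.** Cut a fold of cost at most $2n$ after cost $n$. If this splits a piece $(z_1z_2a,z_1z_2\bar a)$, replace it by the shared pieces with first coordinates $z_1$ and $z_2a$. The original pair is determined by the two resulting pairs and the lengths of these two pieces. Hence $N(2n)\le(n+1)^2N(n)^2$. Iteration gives

$$\log\lambda\le\frac{\log N(n)}n+\sum_{i\ge0}\frac{\log(2^in+1)}{2^in}.$$

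Together with (1), this proves the stated rate.

**Lower bound.** For both numerical bounds, reverse and complement the second coordinate. Pieces then concatenate from left to right in both coordinates. The shared pieces include $(0,0)$, $(00,01)$, $(01,11)$, $(011,101)$, $(001,111)$, and their complements. Consider the following ten pairs.

| Cost | Pairs |
|---|---|
| 1 | $(0,0)$ |
| 2 | $(01,11)$ |
| 3 | $(011,101)$, $\ (001,111)$, $\ (00,101)=(\varnothing,1)(00,01)$ |
| 3 | $(00,100)=(\varnothing,1)(0,0)(0,0)$, $\ (010,10)=(0,\varnothing)(1,1)(0,0)$ |
| 4 | $(011,100)=(0,\varnothing)(11,10)(\varnothing,0)$, $\ (001,110)=(0,\varnothing)(01,11)(\varnothing,0)$ |
| 4 | $(0001,11)=(0,\varnothing)(0,\varnothing)(01,11)$ |

Add their complements. Any two of the twenty pairs differ, in some coordinate, at a position where both are defined. Thus distinct sequences of them have distinct products. Their cost polynomial is $Q(z)=2z+2z^2+10z^3+6z^4$, and $Q(2/7)=2420/2401>1$. So $1/(1-Q)$ has radius of convergence below $2/7$, which gives $\lambda>7/2$.

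**Upper bound.** We have $(00,01)(1,1)=(0,0)(01,11)$. Repeatedly replacing the left side by the right side terminates, so it suffices to count folds that avoid the left side. Let $z$ mark cost and $s$ mark private pieces. These folds have generating function

$$\Big(1-\frac{2z}{1-2z}-4sz+z^3\Big)^{-1}.$$

The series $2z/(1-2z)+4sz-z^3$ has nonnegative coefficients and equals $63/64$ at $(z,s)=(1/4,0)$. The generating function therefore converges at some $z>1/4$ and $s\in(0,1)$. Choose $\gamma>0$ with $z^{-1}s^{-\gamma}<4$.

There are $O(z^{-n}s^{-\gamma n})$ such folds of cost $n$ with at most $\gamma n$ private pieces. Every other fold of cost $n$ spells a pair of total length at most $(2-\gamma)n$. Both counts grow at a rate below $4$. □

### A.2 Two least paths form a fold

A path in an automaton is *least* if its label is the least word leading from its first state to its last. Subpaths of least paths are least, and a least path repeats no state.

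**Lemma A.1.** *Suppose two least paths have labels $x,y$ and together visit at most $n$ states. After possibly flipping the last letter of $x$, of $y$, or of both, the pair $(x,y)$ is spelled by a fold of cost at most $n$.*

*Proof.* Call a state common if both paths read a letter from it. If two common states occur in the same order on both paths, the subpaths between them are both least and hence coincide. The common states thus split into maximal runs that are consecutive on both paths, and the paths visit these runs in opposite orders.

Within a run, the letters agree except possibly at the last state. If they agree there too, the next state is the same on both paths. By maximality it is the endpoint of one of them, and we flip the last letter of that path. Each run is now a shared piece. Every other state from which a letter is read gives a private piece. □

## B The Universal Bound

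The proof first reduces to two words in a single machine. It then identifies the states that account for a letter of each word, and shows that the two words form folds around most of these states. The remaining letters are cheap to write down directly.

### B.1 Reduction to one machine

The *access word* $\alpha(x)$ of a reachable state $x$ is the least word that reaches it. Prefixes of access words are access words.

**Lemma B.1.** *Every $w\in U_n$ either has length less than $n$, or has the form $uav$ with $a$ a letter, where, in a single machine with at most $n$ states, $u$ is an access word and $v$ is the least word separating two reachable states.*

*Proof.* Let $w$ be the least word on which $A$ and $B$ disagree. If $|w|\ge n$, take the shortest prefix $ua$ that fails to be an access word in one of the machines, say $A$. Write $w=uav$, and let $x<ua$ reach the same state of $A$ as $ua$. For $z\le v$ we have $xz<w$, so $B(xz)=A(xz)=A(uaz)$. This equals $B(uaz)$ when $z<v$, and differs from it when $z=v$. Thus $v$ is the least word separating the states of $B$ reached by $x$ and $ua$. By the choice of prefix, $u$ is an access word in $B$. □

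It remains to count the pairs $(u,v)$. Fix a machine with at most $n$ states, all reachable, and an access word $u$. Let $v$ be the least word separating states $p,q$, and put $m=|v|$. Order states by their access words, and define the *depth* $\operatorname{dep}(x)=|\alpha(x)|$. A transition raises depth by at most one.

### B.2 Merging times and tight states

Pad $v$ with infinitely many zeros. Write $v_{\le t}$ for its first $t$ letters and $v_{(t,t']}$ for letters $t+1,\dots,t'$. Put $p_t=pv_{\le t}$ and $q_t=qv_{\le t}$. Let $\sim_t$ be the equivalence relation generated by the pairs $(py,qy)$ with $y<v_{\le t}$. These relations grow with $t$, and checking generators gives

$$x\sim_tx'\ \Longrightarrow\ xz\sim_{t+|z|}x'z.\tag{2}$$

We have $p_t\sim_{t+1}q_t$. For $t\le m$ we also have $p_t\not\sim_tq_t$, because the two states in each generating pair give equal outputs after $v_{(t,m]}$. In particular, $m<n$. If $g,h$ lie in the $\sim_t$-classes of $p_t,q_t$, in either order, then (2) and the definition give

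$$z<v_{(t,t']}\ \Longrightarrow\ gz\sim_{t'}hz.\tag{3}$$

Let $\tau(x)$ be the time $t$ at which $x$ is least in its $\sim_t$-class but not in its $\sim_{t+1}$-class. Put $\tau(x)=\infty$ if there is no such time. The number of states with $\tau=t$ equals the drop in the number of classes at step $t$. It is therefore positive for $t<m$. By (2),

$$\alpha(x')=\alpha(x)a\text{ for a letter }a\ \Longrightarrow\ \tau(x')\le\tau(x)+1.\tag{4}$$

Call a state $b$ *tight* if $\operatorname{dep}(b)<|u|$, $\tau(b)<m$, no other state has the same depth, and no other state has the same value of $\tau$. Then $\alpha(b)$ is a prefix of every longer access word, including $u$. At time $t=\tau(b)$, only the classes of $p_t$ and $q_t$ merge, and $b$ is the larger of their two least elements.

**Lemma B.2 (Order of tight states).** *Let $b,b'$ be tight, with $t=\tau(b)<t'=\tau(b')$.*

*(a) If $b'$ is deeper than $b$, then $\alpha(b')=\alpha(b)\,v_{(t,t']}$.*

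*(b) If $b$ is deeper than $b'$, then all states of depth at least $\operatorname{dep}(b)$ have $\tau<t'$, and all states on the access path of $b'$ have $\tau>t$.*

*Proof.* (a) Write $\alpha(b')=\alpha(b)z$ and $y=v_{(t,t']}$. Let $h<b$ be the least element of the other class merging at time $t$. The classes merging at time $t'$ contain $by$ and $hy$, and $b'$ is least in one of them. Hence $z\le y$. If $z<y$, then (3) gives $b'=bz\sim_{t'}hz<b'$, contradicting $\tau(b')=t'$.

(b) By (4), $\tau$ cannot skip a value as it increases along an access path. An access path from $b$ to a state with $\tau\ge t'$ would therefore contain the shallower state $b'$. An access path from a state with $\tau\le t$ to $b'$ would contain the deeper state $b$. Both are impossible. □

Group the tight states by the value of $\operatorname{dep}-\tau$, and call the groups *runs*. By (a), between the first and last states of a run, $v$ repeats the corresponding factor of $u$. Also by (a), of two tight states in different runs, the later is the shallower. No tight state can therefore lie between two states of another run, either in time or in depth. So runs occupy disjoint time intervals and disjoint depth intervals, in opposite orders.

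Choose one state $b_k$ from each run, for $k=1,\dots,M$ in time order. Put $t_k=\tau(b_k)$ and $d_k=\operatorname{dep}(b_k)$. Then $t_k$ strictly increases and $d_k$ strictly decreases. Let $J_k$ be the class formed at time $t_k$, and let $a_k$ be its least element.

### B.3 Most indices are near or far

For a state $x$ with $\tau(x)\le t_M$, let $\pi(x)$ be the least element of its $\sim_{\tau(x)+1}$-class. Define its *drop* as $d_k-\operatorname{dep}(\pi(x))$, where $k$ is least with $t_k\ge\tau(x)$. The drop of $b_k$ is $d_k-\operatorname{dep}(a_k)$.

Fix an integer $c\ge2$ and put $C=c^2$. For an integer $K\ge3$, set

$$r=2CK,\qquad\ell=C^2r,\qquad T=C\ell\,2^{r+\ell+1}.$$

Starting at $K=3$ and iterating $K\mapsto2T$ gives $C$ disjoint intervals $(K,2T]$. Choose one that contains the drops of at most $n/C$ states, and call those states *medium*. All parameters are bounded in terms of $c$.

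An *epoch* is a maximal set of indices with the same value of $\lfloor d_k/T\rfloor$. Let $k_0$ denote the first index in the epoch of $k$. Let $Z$ consist of the states $p_{t_{k_0}}$, one for each epoch. Call a state *marked* if it is reachable from $Z$ in at most $r+\ell$ steps. There are at most $(n/T+1)2^{r+\ell+1}\le n/C+O_c(1)$ marked states.

The *trail* of $k$ is the set of $\sim_{t_k}$-classes outside $J_k$ that contain some $p_j$ with $t_{k_0}\le j<t_k$. Form a directed graph on the trail classes and $J_k$, with an edge $Y\to Y'$ when some letter maps all of $Y$ into $Y'$.

If a trail class contains $p_j$, then by (2) the letter $v_{j+1}$ maps it into the $\sim_{t_k+1}$-class of $p_{j+1}$. That class is $J_k$ or a trail class, since only one merge occurs at time $t_k$. Hence every trail class has a path to $J_k$, and the $i$th closest class is at distance at most $i$. Consequently:

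$$\text{each state of the $i$th closest class reaches $J_k$ within $i$ steps and has depth}\ge\operatorname{dep}(a_k)-i.\tag{5}$$

Call an index $k$ *bad* if one of the following holds.

1. $k\in\{1,M\}$, or, for some $\rho\in\{K,2r\}$, more than $C\rho$ states have depth in $[d_{k+1}-\rho,\ d_{k-1}]$.
2. $b_k$ is medium.
3. Both classes merging at time $t_k$ contain marked states.
4. None of the above holds, $b_k$ has drop at most $K$, and the trail of $k$ has at least $r$ classes.

**Lemma B.3.** *At most $8n/C+O_c(1)$ indices are bad.*

*Proof.* The $d_k$ are distinct, so a given depth lies in at most $\rho+3\le2\rho$ of the intervals in condition 1. That condition thus holds for at most $4n/C+2$ indices. Condition 2 holds for at most $n/C$. Each occurrence of condition 3 reduces the number of classes containing marked states, so it holds for at most $n/C+O_c(1)$ indices.

Suppose condition 4 holds. Take the least elements of the $r$ closest trail classes. By (5), their depths are at least $d_k-K-r$. They have $\tau\ge t_k$, so Lemma B.2(b) puts their depths below $d_{k-1}$. Since condition 1 fails, at most $CK=r/2$ of them have depth at least $d_k-K$. Hence at least $r/2$ of them satisfy

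$$d_k-K-r\le\operatorname{dep}(y)<d_k-K.\tag{6}$$

The class of such a state $y$ contains $p_j$ and $q_j$ for some $j\in[t_{k_0},t_k)$, and these were inequivalent at time $j$. So the class of $y$ grew at some step in $[t_{k_0},t_k)$. Thus $y=\pi(x)$ for a state $x$ with $\tau(x)$ in that interval. The drop of $x$ is $d_i-\operatorname{dep}(y)$ for some $i\in[k_0,k]$. It lies in $(K,T+K+r]$, so $x$ is medium.

At most $n/C$ states have the form $\pi(x)$ with $x$ medium, and each satisfies (6) for at most $r$ indices. Double counting bounds the number of indices under condition 4 by $2n/C$. □

The other indices are *good*. A good index $k$ is *far* if the drop of $b_k$ exceeds $2T$, and *near* otherwise. A near index has drop at most $K$ and fewer than $r$ trail classes. By (5), it has two properties.

- **(N1)** $J_k$ contains a state reachable from $Z$ within $r$ steps.
- **(N2)** Every state in $J_k$ or in a trail class of $k$ has depth at least $d_k-2r$.

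### B.4 Windows are folds

Group indices by the pair $(\lfloor t_k/\ell\rfloor,\lfloor d_k/\ell\rfloor)$. This gives at most $2n/\ell+1$ intervals of indices. Each lies within one epoch, because $\ell$ divides $T$. In each group, split the list of good indices just before its first far index, if there is one. A nonempty part, with first index $k$ and last index $k'$, defines a *window* $[k,k']$.

There are at most $4n/\ell+2$ windows. They are disjoint and cover all good indices. In each window, either $k$ is far or both $k$ and $k'$ are near. For a window with $k<k'$, define its two words and its *core* by

$$x=u_{(d_{k'},\,d_{k+1}]},\qquad y=v_{(t_k,\,t_{k'}]},\qquad S=\{s:\ d_{k'}\le\operatorname{dep}(s)<d_{k+1},\ \ t_k\le\tau(s)<t_{k'}\}.$$

**Lemma B.4.** *Up to flipping last letters, $(x,y)$ is spelled by a fold of cost at most $|S|+4Cr$.*

*Proof.* Put $t=t_k$ and $t'=t_{k'}$. Define a reduced automaton on the states with $\tau\ge t$ by letting $s\circ a$ be the least element of the $\sim_t$-class of $sa$. Induction using (2) gives

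$$s\circ z\sim_{t+|z|}sz,\qquad\alpha(s\circ z)\le\alpha(s)z.\tag{7}$$

By Lemma B.2(b), its states have depth below $d_{k-1}$ and include the whole access path of $b_{k+1}$. The part of that path from $b_{k'}$ to $b_{k+1}$ has label $x$. By (7), it is a least path of the reduced automaton.

*A least path with label $y$.* Name the states $a_k,b_k$ as $g,h$ in the following order. If $k$ is far, take $h=a_k$. If $k$ is near, use (N1) to choose $h$ so that its $\sim_t$-class contains a state within $r$ steps of $Z$. The classes merging at time $t'$ are those of $gy$ and $hy$.

Suppose $g\circ z=g\circ y$ for some $z<y$. By (7) and (3), $gy\sim_{t'}gz\sim_{t'}hz$. The two merging classes then contain $hz$ and $hy$. If $k$ is near, both contain marked states, by (2) and $|y|<\ell$. This contradicts the goodness of $k'$.

If $k$ is far, note that $d_k-d_{k'}<\ell$. Also $d_{k'}-d_{k'+1}\le CK\le\ell$, because condition 1 fails at $k'$ and every intermediate depth is occupied. Hence

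$$\operatorname{dep}(hw)<d_k-2T+\ell<d_{k'+1}\qquad\text{whenever }|w|\le\ell.\tag{8}$$

Both merging classes would contain states shallower than $b_{k'}$, although $b_{k'}$ is least in one of them. So in either case the path $g_j=g\circ y_{\le j}$, for $0\le j\le|y|$, is least.

*Location of this path.* We claim that every $g_j$ has depth at least $d_{k'+1}-2r$. If $k$ and $k'$ are near, then (7) places each $g_j$ in $J_{k'}$ or in a trail class of $k'$, since $k$ and $k'$ share an epoch. Property (N2) gives the claim.

If $k$ is far, then (8) shows that $b_{k'}$ is least in the $\sim_{t'}$-class of $gy$. Thus the path ends at depth at least $d_{k'}$. By (7), depth rises by at most one per step. If the path ever had depth at most $d_{k'+1}$, it would therefore contain $b_{k'+1}$, the only state of that depth. But $g_j\sim_{t+j+1}hy_{\le j}$, so $g_j=b_{k'+1}$ and (8) would give $t_{k'+1}\le t+j\le t'$. This is impossible, and the claim follows.

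*Counting states.* A state on either path with depth in $[d_{k'-1},d_{k+1})$ belongs to $S$, by Lemma B.2(b). All other states on the paths have depth in $[d_{k+1},d_{k-1}]$ or in $[d_{k'+1}-2r,d_{k'-1}]$. Since condition 1 fails at $k$ and $k'$, there are at most $4Cr$ of these. Apply Lemma A.1. □

### B.5 Proof of Theorem 3.2

Call a run *long* if it has more than $c$ states. There are at most $n/c$ long runs. Take $n$ large in terms of $c$, and encode $(u,v)$ in three parts.

1. Give $|u|$, $|v|$, the depth and time intervals of the window words and long runs, and the core sizes.
2. Give the pair $(x,y)$ of each window with $k<k'$.
3. List the remaining letters of $u$. Then list the remaining letters of $v$, omitting those that a long run copies from $u$.

Part 1 consists of a bounded number of monotone lists of $O(n/c)$ integers in $[0,n]$, where core sizes are recorded by partial sums. It has $2^{O(n\log c/c)}$ possible values.

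The cores are disjoint. Let $\Sigma$ be their total size. By Lemma B.4 and (1), the number of values of part 2 is at most

$$\prod_S4\,(|S|+4Cr+1)^2\,\lambda^{|S|+4Cr}\le\lambda^{\Sigma}\,2^{O(n\log c/c)}.$$

This uses $4Cr(4n/\ell+2)=O(n/C)$ and the arithmetic–geometric mean inequality.

To bound part 3, divide a unit charge for each listed letter $u_{i+1}$ equally among the states of depth $i$. Divide a unit charge for each listed letter $v_{t+1}$ equally among the states with $\tau=t$. Core states receive nothing. A state that is not tight receives at most $3/2$. A tight state $b$ receives at most $2$, and it receives more than $1$ only if $v_{\tau(b)+1}$ is listed.

Each run contains at most $c$ states of this last kind, since in a long run only the final state can qualify. A run whose index is strictly inside a window contains none. Every other index is bad or is a window endpoint, and by Lemma B.3 there are $O(n/C)$ of these. Part 3 therefore lists at most

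$$\tfrac32(n-\Sigma)+O(n/c)$$

letters. Since $2^{3/2}<\lambda$, there are at most $\lambda^n2^{O(n\log c/c)}$ pairs $(u,v)$, with an absolute implied constant. As $c$ is arbitrary, Lemma B.1 gives $|U_n|\le\lambda^{n+o(n)}$.

Now suppose a class $\mathcal H$ has finite $\mathrm{EAC}$ on $\mathcal X_L$. Every pair at distance above $\epsilon$ must disagree somewhere in $\mathcal X_L$. Its least nonempty separating word lies in $U=U_{n+1}\cap\mathcal X_L$, as one sees by giving each machine a new copy of its start state with output zero. If $U$ is empty, the cost is zero. Otherwise sample uniformly from $U$. By a union bound, $\lceil|U|\ln(|\mathcal H|/\delta)\rceil$ samples suffice. Since $|\mathcal H|\le2^{O(n\log n)}$, the theorem follows. □

## C The Folded-Lock Separation

### C.1 A criterion for the three costs

Call two secrets in $\{0,1\}^d$ *siblings* if they differ only in the last bit. The next lemma isolates the argument of Anonymous (2026, Appendix A.4).

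**Lemma C.1.** *Let $d\ge2$, and let the predictors $F_s$, $s\in\{0,1\}^d$, have pairwise distances above $\epsilon$. Suppose that:*

*(i) each $F_s$ is the only member that outputs one on some admissible word $w_s$;*

*(ii) $d$ adaptive queries identify $s$;*

*(iii) no admissible word separates two different sibling pairs.*

*Then the costs are $(1,d,\Theta(2^d\log(1/\delta)))$.*

*Proof.* Empty evidence certifies no target, so (i) gives $\mathrm{LGID}=1$. A binary decision tree with $2^d$ leaves has depth at least $d$, so (ii) gives $\mathrm{AQ}=d$. Sampling uniformly from the words $w_s$ gives $\mathrm{EAC}\le\lceil2^d\ln(1/\delta)\rceil$. By (iii), every distribution gives mass at most $2^{1-d}$ to the words separating some sibling pair. Hence $(1-2^{1-d})^{\mathrm{EAC}}\le\delta$, which implies $\mathrm{EAC}\ge(2^{d-1}-1)\ln(1/\delta)$. □

### C.2 Construction

Fix a large integer $h$ and let $d\to\infty$. Implied constants may depend on $h$.

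**The graph of a fold.** A shared piece $(za,z\bar a)$ becomes a chain of $|z|+1$ states joined by the letters of $z$. Its last state has an *up edge* labeled $a$ and a *down edge* labeled $\bar a$. A private piece $(a,\varnothing)$ or $(\varnothing,a)$ becomes one state with an up or down edge labeled $a$, respectively.

An up edge enters the first state of the next piece with nonempty first coordinate. A down edge enters the first state of the nearest earlier piece with nonempty second coordinate. If there is no such piece, the edge leads to the *upper exit* or *lower exit*, respectively. All other transitions are loops. If the fold spells $(x,y)$, its graph has an *up path* labeled $x$ and a *down path* labeled $y$, which together cover its states.

Under uniform input, let $a^+$ be the probability of leaving by the upper exit from the start of the up path. Define $a^-$ symmetrically for the down path and lower exit. Reversing the list of pieces and swapping coordinates gives a fold that spells $(y,x)$ and exchanges $a^+$ with $a^-$. So at least $N(h)/2$ pairs have a fold of cost at most $h$ with $a^+\le a^-$. Among them, choose a set $\Gamma$ of pairs with the same two lengths and

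$$|\Gamma|\ge\frac{N(h)}{2(h+1)^2}.$$

Fix one such fold for each pair in $\Gamma$. Each has $a^\pm\ge2^{-h}$.

**Locks.** Let $J$ be least with $|\Gamma|^J\ge d^32^d$, so $J=\Theta(d)$. Put $m=\lceil\sqrt d\rceil$ and $k=2h+2$. For pairs $(x_j,y_j)\in\Gamma$ with folds $\Phi_j$, $1\le j\le J$, take the graph of

$$(0,1),\ (0,\varnothing),(\varnothing,0),\Phi_1,\ (0,1),\ \dots,\ (0,1),\ (0,\varnothing),(\varnothing,0),\Phi_J,\ (0,1).$$

The displayed pieces $(0,1)$ are the *checkpoints* $c_0,\dots,c_J$. Add two features.

- The upper exit enters a *hurdle* of $m$ states. It advances on $0$ and returns to $c_J$ on $1$.
- When $h$ divides $j$, the displayed state $(0,\varnothing)$ before $\Phi_j$ enters a *trap* on $1$ instead of looping. The trap has $k$ states that count consecutive ones from zero. After $1^k$, it returns to the state from which it was entered.

Call the result a *lock*, and call its states outside traps *inner*. Its up word, including the hurdle, and its down word are

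$$u=(00x_1)\cdots(00x_J)\,0^{m+1},\qquad v=(1y_J0)\cdots(1y_10)\,1.$$

Different locks have different pairs $(u,v)$, all with the same two lengths.

**A sweeping word.** From any inner state, some word of length $O(h^2)$ leaves the inner states. First reach a checkpoint by following the up or down path, or by reading $1$ in the hurdle. Then follow the down path to a checkpoint just below a trap and read $01$, or continue to the lower exit if there is no such checkpoint. Append a $0$. The resulting word avoids $1^k$.

Let $R$ be the set of all words within this length bound that end in $0$ and avoid $1^k$. Its size depends only on $h$. Concatenate $O(\log d)$ independent uniform members of $R$. For a given lock and inner starting state, the probability of never leaving the inner states can thus be made at most $d^{-2}$. A lock has $O(d)$ states. By averaging, there is one word $\omega$ that, for at least half the locks, drives every inner state out of the inner states at some point. Keep only these locks. The word $\omega$ has length $O(\log d)$, ends in $0$, and avoids $1^k$.

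**The table.** Write a secret as $s=(\sigma,b)$, where $b$ is its last bit. Let $r$ be least with $2^r\ge d/\sqrt{\log d}$, and let $\kappa=\lceil(d-1)/r\rceil$. Then $2^r=o(d)$ and $\kappa=o(2^r)$. Identify $\{0,1\}^r$ with a field. Let $P_\sigma$ be the polynomial of degree below $\kappa$ whose values at the first $\kappa$ field elements spell $\sigma$, padded with zeros. These polynomials form a Reed–Solomon code (Reed & Solomon, 1960), and two of them agree at fewer than $\kappa$ points.

**The predictor.** Put $e=01^m$. Given a lock, $F_s$ consists of the following parts.

- *Idle states* $I_0,\dots,I_m$, with initial state $I_0$. Each goes to $I_1$ on $0$. On $1$, $I_0$ loops and $I_i$ goes to $I_{i+1}$ for $i\ge1$, where $I_{m+1}$ denotes the *root*.
- A binary tree at the root reads an address $\alpha\in\{0,1\}^r$ and enters the check state named $P_\sigma(\alpha)$.
- *Check states* are named by the nonempty words of length at most $r$. Reading the first letter of the name deletes it, with the empty name denoting $c_0$. The other letter leads to $I_0$.
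- The lock itself.
- A *top chain* follows the hurdle and reads $\omega$, looping on wrong letters. It ends at a *gate*. The gate goes to $c_J$ on $b$, and to an absorbing *dead* state on $\bar b$.
- An *exit chain* follows the lower exit and reads $e$, looping on wrong letters. It ends at $I_0$.

Only idle states output one.

Let $\theta$ be the probability that uniform input leads from $c_0$ to the dead state before an idle state. It depends on the lock but not on $s$, and $\theta\ge2^{-|u\omega|-1}=2^{-O(d)}$. Divide the possible values of $\theta$ into $O(d^2)$ intervals of ratio $1+1/d$. Some interval contains the values of at least $2^{d-1}$ retained locks. Assign distinct locks from this interval to the words $\sigma$. This defines the class.

**State count.** The traps have at most $(J/h)(2h+2)\le3J$ states. Each predictor therefore has at most

$$(h+6)J+o(d)=\Big(\frac{h+6}{\log_2|\Gamma|}+o(1)\Big)d\tag{9}$$

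states. The fraction tends to $1/\log_2\lambda$ as $h\to\infty$.

### C.3 Teacher, active learner, and passive sampler

Define

$$w_s=e\ 0^r\,P_\sigma(0^r)\ u\,\omega\,b\,v\,e,\qquad L=|w_s|.$$

The length $L$ does not depend on $s$. Extend the up path to the gate and the down path to $I_0$. An execution that deviates from either path at some state can rejoin that path only at that state or an earlier one. This gives two facts.

- **(U)** From $c_0$, each state on the up path has a unique shortest incoming word, the corresponding prefix of $u\omega$.
- **(D)** From the gate, the unique shortest word reaching an idle state is $bve$.

**Siblings.** Sibling predictors are in the same state until they read a letter at the gate. One of them then dies, and they disagree afterwards only when the other is idle. By (U) and (D), their separating words of length at most $L$ are exactly

$$e\,\alpha\,P_\sigma(\alpha)\,u\,\omega\,b'\,v\,e,\qquad\alpha\in\{0,1\}^r,\quad b'\in\{0,1\}.$$

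Each such word determines $(u,v)$ and hence $\sigma$. This proves condition (iii) of Lemma C.1.

**Active learner.** If $y$ is a known proper prefix of $P_\sigma(\alpha)$, the word $e\alpha y0$ has label zero exactly when the next bit is zero. Thus $d-1$ queries reveal $\sigma$. The query $w_{(\sigma,0)}$ then reveals $b$. This proves (ii).

**Teacher.** We have $F_s(w_s)=1$. Run $F_t$ on $w_s$, where $t\ne s$, and let $u,v,b$ refer to $s$. After $e\,0^rP_\sigma(0^r)$, the machine is at $c_0$ or is idle. If it is at $c_0$ and its up word is $u$, then it reaches the gate after $u\omega$. Its gate bit or down word differs from that of $s$, so (D) gives final output zero.

In every other case, (U) shows that it has not entered the top chain by the end of $u$. The factor $u\omega bv$ avoids $1^k$, so no trap is left during it. There is no $1^m$ between the two displayed copies of $e$, so an idle machine stays idle there. By the choice of $\omega$, one of three cases holds at the end of $\omega$.

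- The machine is in the top chain and has not reached the gate. By (D), it cannot become idle in the remaining time.
- It is in a trap. It stays there through $bv$. The final $e$ is too short both to reach and to traverse the exit chain.
- It is in the exit chain or is idle. Since $J\ge m$, the word $v$ contains $e$ as a subsequence, so the machine is idle after $v$. The final $e$ takes it to the root.

The output is zero in each case. This proves (i).

### C.4 Deployment distance

All inputs are now uniform, and all estimates are uniform over secrets. Call a state *busy* if it is neither idle nor dead. An *excursion* runs from the root until the machine is idle or dead.

**Excursions are short.** We claim that from any busy state, the expected time to become idle or dead is at most $d^3$. Redirect the fatal transition to $c_J$, which can only increase this time, and observe the walk at checkpoints. It moves from $c_{j-1}$ to $c_j$ with probability $a_j^+/2$, and from $c_j$ to $c_{j-1}$ with probability $a_j^-/2$, where $a_j^\pm$ belong to $\Phi_j$.

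Let $H_j$ be the expected number of observed steps from $c_j$ to $c_{j-1}$, with $c_{-1}$ denoting the exit chain. Put $a_0^-=1$. First-step analysis gives $a_J^-H_J=2$ and, for $j<J$,

$$a_j^-H_j=2+a_{j+1}^+H_{j+1}\le2+a_{j+1}^-H_{j+1}.$$

Hence $H_j\le2^{h+1}(J+1)$. Each observed step takes $O(m)$ letters in expectation, as do the initial stretch and the exit chain. The total is $O(d^2m)\le d^3$, which proves the claim.

The claim has three consequences.

- **(E1)** An excursion lasts more than $W=d^5$ letters with probability at most $2^{-\lfloor d^2/2\rfloor}$. This follows by applying Markov's inequality every $2d^3$ steps.
- **(E2)** At any fixed time, the machine is busy with probability at most $2^{-m-1}d^3=o(1)$. Indeed, an excursion starts at a given time only if $e$ has just been read.
- **(E3)** From $c_J$, the gate is reached before an idle state with probability at most $2^{-m-1}d^3=o(1)$. Indeed, some visit to $c_J$ must be followed by $0^{m+1}$.

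**Fatal excursions.** Let $\theta_0$ be the value of $\theta$ for one chosen lock, and put $\Lambda=2^{m+1+r}/\theta_0$. Then $2^m\le\Lambda\le2^{O(d)}$. For $i>m$, let $G_s(i)$ be the event that $e$ ends at position $i$ and that the subsequent letters take $F_s$ from the root to the dead state in one excursion of at most $W$ letters. By (E1),

$$\Pr[G_s(i)]=(1+o(1))/\Lambda.$$

For $s\ne t$ we have $\Pr[G_s(i)\cap G_t(i)]=o(1/\Lambda)$. If $s,t$ are not siblings, their tables must agree at the address read. That address is uniform conditional on $G_s(i)$, so the conditional probability is at most $\kappa/2^r=o(1)$. If they are siblings, the probability that $e$ ends at $i$ and the ensuing excursion reaches the gate is $O(1/\Lambda)$. The survivor must then return to the gate, and (E3) applies.

Fix $B>0$ and let $\ell\le B\Lambda$. The event that $F_s$ is dead at time $\ell$ differs from $\bigcup_{m<i\le\ell}G_s(i)$ with probability $o(1)$. A discrepancy requires one of the following.

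- Some excursion starting by time $\ell$ is longer than $W$. By (E1), this has probability $o(1)$.
- $G_s(i)$ occurs with $\ell-W<i\le\ell$. This has probability $O(W/\Lambda)=o(1)$.
- $G_s(i)$ occurs for some $i\le\ell$, and $F_s$ is busy at time $i-m-1$. These two events are independent, so (E2) bounds the total probability by $o(1)$.

**Poisson approximation.** We use the following case of Arratia et al. (1989, Theorem 1). Suppose each event $A_i$ in a finite family is independent of the collection $\{A_j:j\notin B_i\}$, where $i\in B_i$. Then

$$\Big|\Pr[\text{no }A_i\text{ occurs}]-\exp\Big(-\sum_i\Pr[A_i]\Big)\Big|\le\sum_i\sum_{j\in B_i}\Pr[A_i]\Pr[A_j]+\sum_i\sum_{j\in B_i\setminus\{i\}}\Pr[A_i\cap A_j].$$

Apply this first to $A_i=G_s(i)$ and then to $A_i=G_s(i)\cup G_t(i)$, with $B_i=\{j:|i-j|\le W+m\}$. Occurrences of $e$ cannot overlap, so $\Pr[A_i\cap A_j]\le2^{-m-1}\Pr[A_j]$ for $i<j$. The error is therefore $O(BW2^{-m})=o(1)$.

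Thus one machine is alive at time $\ell$ with probability $\exp(-\ell/\Lambda)+o(1)$, and two distinct machines are both alive with probability $\exp(-2\ell/\Lambda)+o(1)$. By (E2), the output equals the indicator of being alive, except with probability $o(1)$. Hence

$$\Pr_{x\in\{0,1\}^\ell}[F_s(x)\ne F_t(x)]=2\big(\exp(-\ell/\Lambda)-\exp(-2\ell/\Lambda)\big)+o(1).\tag{10}$$

For $\ell>B\Lambda$, both the disagreement probability and the main term are at most $2\exp(-B)+o(1)$, because death is permanent. Since $B$ is arbitrary, (10) holds uniformly over all horizons.

*Proof of Theorem 3.3.* For each fixed large $h$, the construction satisfies (9), (10), and conditions (i)–(iii) for all large $d$. Let $h$ tend to infinity slowly enough with $d$ that the error terms still vanish. Then (9) gives the state bound, and (10) gives $\eta_d$. If $D_{\mathcal T}\le\epsilon-\eta_d$, the class has diameter at most $\epsilon$ and all costs are zero. If $D_{\mathcal T}>\epsilon+\eta_d$, Lemma C.1 applies. □

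## D Designed Channels

*Proof of Theorem 3.5.*

**Construction.** Let $r=\lfloor\log_2d-2\log_2\log_2d\rfloor$ and $A=\lceil d/r\rceil$. Split $x\in\{0,1\}^d$ into chunks $x^1,\dots,x^A$ of length $r$, with the last possibly shorter. Take a balanced full binary tree with $A+1$ leaves, and prefix each leaf word by $0$ to obtain addresses $\alpha_0,\dots,\alpha_A$. With $g=r+\lceil\log_2(A+1)\rceil+1$, define

$$E(x)=\alpha_1x^1\cdots\alpha_Ax^A\,\alpha_0\,0\,1^g.$$

The factor $1^g$ occurs only at the end of this word.

The start state of $F_s$ loops on $1$ and enters the tree on $0$. The address $\alpha_0$ leads to an absorbing hit state. For $i\ge1$, the address $\alpha_i$ leads to a check state named $s^i$. As in Appendix C.2, check states are named by the suffix still to be read and are shared among addresses. A completed check returns to the start. A mismatch enters a waiting chain, which counts consecutive ones and returns to the start after $1^g$. The waiting states and the hit state output one, and all other states output zero. The number of states is

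$$A+2^{r+1}+O(\log d)=(1+o(1))\,d/\log_2d.$$

**Distance.** From the start, $E(x)$ leads to the hit state if $x=s$, and back to the start otherwise. On $k$ codewords, $F_s$ and $F_t$ therefore disagree exactly when one of $E(s),E(t)$ occurs and the other does not. This has probability $D_{d,k}$. If $\sup_{k\in\mathcal T}D_{d,k}\le\epsilon$, all costs are zero.

**Costs.** Otherwise we apply Lemma C.1. The word $E(s)$ gives (i). Consider a prefix that ends at a data bit and has all earlier data bits correct. Its label is zero exactly when that last bit is also correct, which gives (ii). A prefix separates two siblings only if it contains their common $d-1$ data bits, which gives (iii).

**Converse.** If $\mathrm{LGID}=1$, sampling uniformly from one certifying word per target gives $\mathrm{EAC}\le\lceil|\mathcal H|\ln(1/\delta)\rceil$. The stated costs therefore force $|\mathcal H|=\Omega(2^d)$. A machine with $j$ states, all reachable, has $(j-1)!$ distinct relabelings that fix its start state. The number of functions computed with at most $n$ states is thus at most

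$$\sum_{j\le n}\frac{j^{2j}\,2^j}{(j-1)!}=2^{n\log_2n+O(n)}.$$

It follows that $n\ge(1-o(1))\,d/\log_2d$. □
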